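# Convex cones satisfying Thompson's triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The metric projection onto a proper cone $K$ in a finite-dimensional Euclidean space defines an absolute value $|x|$. We determine all $K$ for which Thompson's triangle inequality $|a+b|\preceq g|a|+h|b|$ holds with linear isometries $g,h$ of $K$ depending on $a,b$. They are exactly the cones of squares of Euclidean Jordan algebras, equipped with an inner product from an explicit family described by Stieltjes matrices. In particular, a self-dual cone satisfies the inequality if and only if it is symmetric. The cones of the family are also characterized by a least element property of complementarity problems. The proof starts from a trace inequality, which by itself is strictly weaker.

**Keywords** Thompson's triangle inequality · Metric projection · Complementarity problem · Symmetric cones · Polar representations

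**Mathematics Subject Classification (2020)** Primary: 52A20; Secondary: 15A45, 17C20, 90C33

## 1 Introduction

Thompson [20] proved that complex square matrices satisfy $|A+B|\le U|A|U^*+V|B|V^*$ for suitable unitaries $U,V$. Versions of this inequality have since been obtained for operator algebras [1], for matrices over the quaternions [9], and for the quadratic symmetric modulus [21]; see [5] for a survey. It entered complementarity theory through the work of Kum and Lim [15]. Guided by it, they proved $\operatorname{tr}|a+b|\le\operatorname{tr}|a|+\operatorname{tr}|b|$ in Euclidean Jordan algebras, and used this to bound level sets of the penalized natural residual function. Thompson's inequality itself was later established in these algebras by Tao, Kong, Luo and Xiu [19] and Tao [18].

The natural residual $x-(x-y)_+$ involves only the metric projection $x\mapsto x_+$ onto the cone. The same is true of the absolute value $|x|=2x_+-x$. Moreover, unitary conjugations are linear isometries which preserve the cone. Thompson's inequality can therefore be stated for any proper cone in a Euclidean space, without any algebra. *Which cones satisfy it?* We have not found this question in the literature.

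In this paper we answer it in finite dimensions. A proper cone satisfies Thompson's inequality if and only if it is the cone of squares of a Euclidean Jordan algebra and the given inner product has the form

$$\langle x,y\rangle=\sum_i\alpha_i\operatorname{tr}(x_iy_i)-\sum_{i,j}\beta_{ij}\operatorname{tr}(x_i)\operatorname{tr}(y_j),\qquad \alpha_i>0,\quad\beta_{ij}=\beta_{ji}\ge0, \tag{1.1}$$

where $x_i,y_i$ are the parts of $x,y$ in the simple ideals. Neither self-duality nor homogeneity is assumed. The inequality of [18, 19] is the case $\beta=0$, and the other members of the family include cones which are not self-dual. The same family is characterized by Thompson's inequality for positive parts, and by a least element property of complementarity problems. The trace inequality alone does not force a Jordan structure, even for self-dual cones.

The closest earlier converse concerns the case in which no isometries are allowed. By results of Isac and Németh [13] and Németh and Németh [16], the projection onto a proper cone is subadditive exactly when the cone is generated by a basis with pairwise nonpositive inner products. This is (1.1) with all ideals of rank one.

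Our method has three steps. The trace inequality yields a spectral resolution along flags. Cases of near equality in Thompson's inequality then show that nearby flags are congruent. It follows that the identity component of the isometry group acts polarly, and theorems of Dadok [7] and Kostant [14] identify the cone. Polar representations were used earlier by Barnum and Hilgert [4] to characterize Jordan state spaces. They assume a spectral theorem and transitivity on frames, whereas here the required decompositions and symmetries must be extracted from an inequality.

## 2 Euclidean Jordan algebras and polar representations

For Euclidean Jordan algebras we follow [8]. In such an algebra we write

$$|x|_J=(x^2)^{1/2},\qquad [x]_J=\tfrac12(x+|x|_J),$$

and $\preceq$ is the order defined by the cone of squares. The associative inner products are the forms $\sum_i\alpha_i\operatorname{tr}(x_iy_i)$ with $\alpha_i>0$. For each of them, the cone of squares is self-dual and $[\,\cdot\,]_J$ is the metric projection onto it. We call a closed cone *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior. By the Koecher–Vinberg theorem [8, Chapter III], these are exactly the cones of squares equipped with associative inner products.

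**Theorem 2.1** *Let $a,b$ belong to a simple Euclidean Jordan algebra.*

(i) ([15, Proposition 4.3]) $\operatorname{tr}|a+b|_J\le\operatorname{tr}|a|_J+\operatorname{tr}|b|_J$.

(ii) ([18, 19]) *There are Jordan automorphisms $g,h$ with $|a+b|_J\preceq g|a|_J+h|b|_J$.*

(iii) *If $a\preceq b$ and $0\preceq b$, then $[a]_J\preceq gb$ for some Jordan automorphism $g$.*

For (iii), the min-max theorem [12] gives $\max\{\lambda_k(a),0\}\le\lambda_k(b)$ for the ordered eigenvalues. It remains to move a Jordan frame of $b$ to one of $a$, using [8, Theorem IV.2.5].

Let $V$ be a finite-dimensional Euclidean space. A compact connected group $H\subset O(V)$ acts *polarly* if some subspace meets every orbit and is orthogonal to the orbits at all points of intersection. Let $V_0$ be the space of $H$-fixed vectors.

**Theorem 2.2** (Dadok [7]) *If $H$ acts polarly, then $V_0^\perp$ can be identified with the space $\mathfrak p$ in a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a real semisimple Lie algebra, possibly zero, so that $H$ has the same orbits as the group $H'$ generated by $\exp(\operatorname{ad}\mathfrak k)$. Here $H'$ acts trivially on $V_0$.*

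The noncompact simple ideals give an orthogonal decomposition $\mathfrak p=\bigoplus_j\mathfrak p_j$ and a factorization $H'=\prod_jH_j$. The group $H_j$ acts irreducibly on $\mathfrak p_j$ and trivially on the other summands. Choose maximal abelian subspaces $\mathfrak a_j\subset\mathfrak p_j$. Their Weyl groups $W_j$ are finite irreducible reflection groups. Put

$$\mathfrak a=V_0\oplus\bigoplus_j\mathfrak a_j,\qquad W=\prod_jW_j,$$

and let $\Pi$ be the orthogonal projection onto $\mathfrak a$.

**Theorem 2.3** *In this situation the following hold.*

(i) ([11]) *Every $H$-orbit meets $\mathfrak a$ orthogonally, and the intersection is one $W$-orbit.*

(ii) (Kostant [14]) *$\Pi(Ha)=\operatorname{conv}(Wa)$ for $a\in\mathfrak a$.*

(iii) *Suppose that $W_j$ has type $A_{r-1}$, $r\ge2$. Then $\mathfrak p_j$ can be identified with the trace zero part of a simple Euclidean Jordan algebra of rank $r$. Under this identification, the $H_j$-orbits are the sets of elements with prescribed eigenvalues, and the inner product is a positive multiple of $\operatorname{tr}(xy)$. The space $\mathfrak a_j$ is the trace zero part of the span of a Jordan frame, and $W_j$ permutes this frame.*

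For $r=2$ the orbits in (iii) are spheres, and the algebra is a spin factor. For $r\ge3$, assertion (iii) is read from Cartan's classification [11, Chapter X]. The simple Lie algebras with restricted root system $A_{r-1}$ are $\mathfrak{sl}(r,\mathbb F)$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, together with $\mathfrak e_{6(-26)}$ when $r=3$. Their spaces $\mathfrak p$ consist of the trace zero Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, respectively.

## 3 Thompson's inequality on proper cones

*From now on $(V,\langle\cdot,\cdot\rangle)$ is a nonzero finite-dimensional Euclidean space and $K\subset V$ is a proper cone*, that is, a pointed closed convex cone with nonempty interior. Its dual cone is $K^*$, and $x\preceq y$ means $y-x\in K$. Let $x_+$ be the metric projection of $x$ onto $K$, and set

$$x_-=x_+-x,\qquad |x|=x_++x_-.$$

By Moreau's theorem, $(x_+,x_-)$ is the unique pair of orthogonal vectors in $K\times K^*$ with difference $x$. The maps $x\mapsto x_+$ and $x\mapsto|x|$ are nonexpansive. They commute with the compact group

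$$G=\{g\in O(V):gK=K\},$$

whose Lie algebra we denote by $\mathfrak g$. We consider three properties of $K$.

- **(T)** For all $a,b\in V$ there are $g,h\in G$ with $|a+b|\preceq g|a|+h|b|$.
- **(T₊)** For all $a,b\in V$ there are $g,h\in G$ with $(a+b)_+\preceq ga_++hb_+$.
- **(L)** For all $y\in K$ and $k\in K^*$ there is $g\in G$ with $(y-k)_+\preceq gy$.

Since $(-k)_+=0$ for $k\in K^*$, (T₊) implies (L). To interpret (L), consider the complementarity problem

$$x\in K,\qquad x+c\in K^*,\qquad\langle x,x+c\rangle=0.$$

Its solution is $(-c)_+$. Property (L) says that, for every $c$, each point satisfying the first two conditions can be moved by an isometry of $K$ so that it dominates the solution.

We say that $K$ is of *Stieltjes type* if $V$ has a Euclidean Jordan algebra structure for which $K$ is the cone of squares and $\langle\cdot,\cdot\rangle$ has the form (1.1). The given inner product need not be associative. Let $V_i$ be the simple ideals, with ranks $r_i$ and identities $e_i$. Splitting each $x_i$ into a multiple of $e_i$ and a trace zero part shows that (1.1) is positive definite exactly when the matrix $(\delta_{ij}\alpha_i/r_i-\beta_{ij})$ is. This is then a Stieltjes matrix, which explains the name.

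**Theorem 3.1** *Every cone of Stieltjes type satisfies* (T), (T₊) *and* (L).

*Proof* Let $Z=\operatorname{span}\{e_i\}$, and put

$$(x|y)=\sum_i\alpha_i\operatorname{tr}(x_iy_i),\qquad Bx=\sum_{i,j}\alpha_i^{-1}\beta_{ij}\operatorname{tr}(x_j)\,e_i.$$

Then $\langle x,y\rangle=(x-Bx\,|\,y)$. The map $B$ is self-adjoint for $(\cdot|\cdot)$, and $BK\subset K\cap Z$. If $x\ne0$ and $w=|x|_J$, then $|\operatorname{tr}x_i|\le\operatorname{tr}w_i$, so

$$|(Bx\,|\,x)|\le(Bw\,|\,w)<(w\,|\,w)=(x\,|\,x).$$

Thus $B$ has norm less than one for $(\cdot|\cdot)$. By the contraction principle, the iteration

$$\tau_0(x)=0,\qquad\tau_{n+1}(x)=B\big([x+\tau_n(x)]_J-x\big)$$

converges to a fixed point $\tau(x)\in Z$.

Put $y=[x+\tau(x)]_J$ and $k=y-x$. Then $Bk=\tau(x)$. Hence $k-Bk=y-(x+\tau(x))$ lies in $K$ and is orthogonal to $y$ for $(\cdot|\cdot)$. This says that $k\in K^*$ and $\langle k,y\rangle=0$. Consequently

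$$x_+=[x+\tau(x)]_J,\qquad |x|=|x+\tau(x)|_J+\tau(x). \tag{3.2}$$

By Theorem 2.1 (i), the map $w\mapsto B[w]_J$ is subadditive with respect to $\preceq$. It vanishes on $-K$, so it is also order preserving. Induction now shows that every $\tau_n$ is subadditive. Therefore

$$\delta=\tau(a)+\tau(b)-\tau(a+b)\in K\cap Z.$$

Put $a'=a+\tau(a)$ and $b'=b+\tau(b)$. The group $\prod_i\operatorname{Aut}(V_i)$ is contained in $G$ and fixes $Z$ pointwise. Since $\delta$ is a nonnegative multiple of the identity in each ideal, (3.2) and Theorem 2.1 (ii) give $g,h$ in this group with

$$\begin{aligned}|a+b|&=|a'+b'-\delta|_J+\tau(a+b)\\&\preceq|a'+b'|_J+\tau(a)+\tau(b)\\&\preceq g|a'|_J+h|b'|_J+\tau(a)+\tau(b)=g|a|+h|b|.\end{aligned}$$

Also $a'+b'-\delta\preceq[a']_J+[b']_J=a_++b_+$. By (3.2) and Theorem 2.1 (iii), $(a+b)_+\preceq g'(a_++b_+)$ for some $g'\in G$. This proves (T₊), and hence (L). □

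**Remark 3.2** Let $V$ be a simple algebra of rank $r\ge2$ with the trace inner product, and let $\gamma\ge0$. The cone

$$K_\gamma=\{x:\lambda_{\min}(x)\ge-\gamma\operatorname{tr}x\}$$

is of Stieltjes type. Indeed, $x\mapsto x+\gamma(\operatorname{tr}x)e$ carries it to the cone of squares, and carries the inner product to (1.1) with $\alpha=1$ and $\beta=(1-(1+\gamma r)^{-2})/r$. For $r=2$ we obtain the circular cones with half-angle in $[\pi/4,\pi/2)$.

## 4 A trace inequality and rigidity of flags

We now prepare the converse of Theorem 3.1. For $f\in V$, the counterpart of the trace inequality of [15] is

$$\langle f,|a+b|\rangle\le\langle f,|a|\rangle+\langle f,|b|\rangle,\qquad\forall a,b\in V. \tag{4.3}$$

Set

$$\theta(x)=\langle f,x_+\rangle,\qquad I=K\cap(f-K^*).$$

Since $|x|=2x_+-x$, inequality (4.3) says that $\theta$ is sublinear.

**Proposition 4.1** *We have $I=\{p:\langle p,x\rangle\le\theta(x)\text{ for all }x\}$. Inequality* (4.3) *holds if and only if for every $x\in V$ there is $p\in I$ with $\langle p,x_-\rangle=\langle f-p,x_+\rangle=0$.*

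*Proof* For $p\in I$, both terms on the right of

$$\theta(x)-\langle p,x\rangle=\langle f-p,x_+\rangle+\langle p,x_-\rangle$$

are nonnegative. Conversely, suppose that $\langle p,\cdot\rangle\le\theta$. Testing on $-K^*$ gives $p\in K$, and testing on $K$ gives $f-p\in K^*$. The second assertion follows from the same identity, because $\theta$ is sublinear exactly when it is the pointwise maximum of its linear minorants. □

**Remark 4.2** Let $Q\subset\mathbb R^2$ be a regular $N$-gon centered at the origin. Let $K$ be the cone generated by $\{1\}\times Q$, and let $f=(1,0)$. Then (4.3) holds.

To see this, take $p=0$ if $x_+=0$, and $p=f$ if $x_-=0$. Otherwise $x_+$ is a positive multiple of $(1,u)$ with $u\in\partial Q$. Let $w=u$ if $u$ is a vertex, and let $w$ be the midpoint of the edge containing $u$ if it is not. The line through $w$ perpendicular to $w$ supports $Q$ and contains $u$. Hence $p=(1,w)/(1+\|w\|^2)$ satisfies $p\in I$ and $\langle f-p,x_+\rangle=0$. It lies in the smallest face containing $x_+$, so $\langle p,x_-\rangle=0$.

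For odd $N$ and circumradius $(\cos(\pi/N))^{-1/2}$, this cone is self-dual; see also [3]. Thus the trace inequality holds on self-dual cones which are not symmetric. For cones over polytopes, the condition in Proposition 4.1 is a non-strict form of perfect centering [10].

Call $p\in I$ a *component* if $\langle p,f-p\rangle=0$. A *flag* is a finite sequence $(p_1,\dots,p_m)$ in $I$, with repetitions allowed, such that

$$\langle p_i,f-p_j\rangle=0\qquad(i\le j).$$

Its members are components. Put $p_0=0$ and $d_i=p_i-p_{i-1}$. From $\langle p_i,p_j\rangle=\langle p_i,f\rangle$ for $i\le j$, we obtain

$$\langle d_i,d_j\rangle=0\quad(i\ne j),\qquad\|d_i\|^2=\langle f,d_i\rangle. \tag{4.4}$$

The next result adapts the classical construction of a spectral resolution from the positive parts of $x-tf$; compare [2].

**Proposition 4.3** *Suppose that $f\in\operatorname{int}K\cap\operatorname{int}K^*$ satisfies* (4.3). *For every $x\in V$ there are numbers $\lambda_1>\dots>\lambda_m$ and a flag with $p_m=f$ and all $d_i\neq0$ such that*

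$$x=\sum_i\lambda_id_i,\qquad(x-tf)_+=\sum_i\max\{\lambda_i-t,0\}\,d_i\quad(t\in\mathbb R). \tag{4.5}$$

*Proof* Put $u(t)=(x-tf)_+$ and $v(t)=(x-tf)_-$. The gradient of $\frac12\|y_+\|^2$ is $y_+$. Thus, for $s<t$ and all $y$,

$$\tfrac12\|(y-sf)_+\|^2-\tfrac12\|(y-tf)_+\|^2=\int_s^t\theta(y-\rho f)\,d\rho.$$

Differentiate at $y=x$ in a direction $w$. Sublinearity of $\theta$ gives $\langle u(s)-u(t),w\rangle\le(t-s)\theta(w)$, so $u(s)-u(t)\in(t-s)I$ by Proposition 4.1. In particular,

$$u(s)-u(t)\in K,\qquad v(t)-v(s)\in K^*\qquad(s\le t).$$

The Lipschitz curve $u$ is differentiable on a set $D$ of full measure, and $p(t)=-u'(t)$ lies in $I$ for $t\in D$. Let $s\le t$ belong to $D$, and let $\delta>0$. The vector $u(t)-u(t+\delta)$ lies between $0$ and $u(s)$ in the order of $K$. The vector $v(s)-v(s-\delta)$ lies between $0$ and $v(s)$ in the order of $K^*$. Hence

$$0\le\langle u(t)-u(t+\delta),\,v(s)-v(s-\delta)\rangle\le\langle u(s),v(s)\rangle=0.$$

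Dividing by $\delta^2$ and letting $\delta\to0$ yields $\langle p(t),f-p(s)\rangle=0$.

Thus the values of $p$ along any finite decreasing sequence in $D$ form a flag. By (4.4), they change at most $\dim V$ times. So $p$ is a step function on $D$. It equals $0$ for large $t$ because $f\in\operatorname{int}K^*$, and equals $f$ for large $-t$ because $f\in\operatorname{int}K$.

Let $\lambda_1>\dots>\lambda_m$ be its jump points, and let $p_i$ be its value just to the left of $\lambda_i$. The identity $u(t)=\int_t^\infty p(s)\,ds$ is the second formula in (4.5). The first follows by taking $t<\lambda_m$ with $x-tf\in K$. □

*For the rest of this section we assume that $K$ satisfies* (T) *or* (L).

The interiors of $K$ and $K^*$ intersect, since a vector separating them would be a nonzero element of $K^*\cap(-K)=\{0\}$. Averaging over $G$, we fix a $G$-invariant vector $f\in\operatorname{int}K\cap\operatorname{int}K^*$. Then $G$ permutes the components and the flags. We also fix $\kappa>0$ such that

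$$\|y\|\le\kappa\langle f,y\rangle\qquad(y\in K). \tag{4.6}$$

This $f$ satisfies (4.3). Under (T), it suffices to take the inner product with $f$. Under (L), we have

$$\theta(x)=\min\{\langle f,y\rangle:y\in K,\ y-x\in K^*\},$$

and this function is sublinear.

**Lemma 4.4** *Let $(p,p')$ be a flag and $d=p'-p$.*

(i) *$\langle\xi p,p'\rangle=0$ for all $\xi\in\mathfrak g$.*

(ii) *$d+\xi p\in K$ for some $\xi\in\mathfrak g$.*

(iii) *If $d\ne0$, then $\|d\|\ge1/\kappa$.*

*Proof* Write $q=f-p$ and $q'=f-p'$.

(i) The nonnegative function $t\mapsto\langle\exp(t\xi)p,q'\rangle$ vanishes at $0$, so $\langle\xi p,q'\rangle=0$. Invariance of $f$ gives $\langle\xi p,f\rangle=0$. Subtracting proves (i).

(ii) Assume (T), and take $a=p-q$ and $b=p'-q'$. Then $|a|=|b|=f$ and $a+b=2(p-q')$. Therefore

$$2f-2d=2(p+q')=|a+b|\preceq2f,$$

and $d\in K$.

Assume (L), and let $0<t\le1$. Then $p+td\in K$ and $(p+td-tq)_+=(p-tq')_+=p$. Hence some $p_t\in Gp$ satisfies $p_t\preceq p+td$. The vectors $d+(p-p_t)/t$ lie in $K$ and have inner product $\langle f,d\rangle$ with $f$. They are bounded by (4.6). The orbit $Gp$ is a compact submanifold with tangent space $\mathfrak gp$ at $p$. Thus any cluster point of these vectors as $t\to0$ has the form $d+\xi p$, and it lies in $K$.

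(iii) The vector $\xi p$ in (ii) is orthogonal to $p$, $p'$ and $f$. By (4.6) and (4.4),

$$\|d\|\le\|d+\xi p\|\le\kappa\langle f,d\rangle=\kappa\|d\|^2.\qquad\square$$

The following estimate is the main step. It produces isometries which correct a displacement of size $\varepsilon$ up to an error of order $\varepsilon^2$.

**Lemma 4.5** *Let $p,p'$ be components, and let $z\in K$ be orthogonal to $f-p$ and $f-p'$. Then*

$$\operatorname{dist}\big(z+p',\,G(z+p)\big)\le3\kappa^2\|f\|\,\|p-p'\|^2.$$

*Proof* Put $q=f-p$, $q'=f-p'$, $x=p+p'$ and $\varepsilon=\|p-p'\|$. We first find a component close to $x/2$.

Write $x=\sum\lambda_id_i$ as in Proposition 4.3, with flag $(p_1,\dots,p_m)$. Since $x_+=x$ and $(x-2f)_+=0$, formula (4.5) gives $0\le\lambda_i\le2$. Moreover,

$$\sum_i\lambda_i(2-\lambda_i)\|d_i\|^2=\langle x,2f-x\rangle=\langle p,q'\rangle+\langle p',q\rangle=\langle p-p',q'-q\rangle=\varepsilon^2.$$

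Let $l$ be the number of $\lambda_i$ exceeding $1$, and set $\bar p=p_l$ and $\bar q=f-\bar p$. Lemma 4.4 (iii) gives $\|d_i\|\le\kappa\|d_i\|^2$. Since $\min\{\lambda,2-\lambda\}\le\lambda(2-\lambda)$ on $[0,2]$,

$$\|x-2\bar p\|\le\sum_i\min\{\lambda_i,2-\lambda_i\}\|d_i\|\le\kappa\varepsilon^2. \tag{4.7}$$

Next, $z$ is orthogonal to

$$q+q'=2f-x=(2-\lambda_1)f+\sum_{i<m}(\lambda_i-\lambda_{i+1})(f-p_i).$$

All terms on the right lie in $K^*$, and either $\bar q=0$ or one of them is a positive multiple of $\bar q$. Hence $\langle z,\bar q\rangle=0$.

We claim that there are $y\in V$ and $g,g'\in G$ with

$$y\preceq g(z+p),\qquad y\preceq g'(z+p'),\qquad\|y-z-\bar p\|\le\kappa\varepsilon^2. \tag{4.8}$$

*Case 1* Assume (T), and put $y=|z+x-\frac12f|-\frac12f$. We have

$$z+x-\tfrac12f=(z+p)+\tfrac12(p'-q')=(z+p')+\tfrac12(p-q).$$

In each decomposition, the first summand lies in $K$ and the second has absolute value $\frac12f$. So (T) gives the two order relations in (4.8). Also

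$$|z+2\bar p-\tfrac12f|=|(z+\tfrac32\bar p)-\tfrac12\bar q|=z+\bar p+\tfrac12f.$$

The norm estimate follows from (4.7), since the absolute value is nonexpansive.

*Case 2* Assume (L), and put $y=(z+x-f)_+$. The two order relations follow from

$$z+x-f=(z+p)-q'=(z+p')-q.$$

The norm estimate follows from (4.7) and $(z+2\bar p-f)_+=(z+\bar p-\bar q)_+=z+\bar p$.

This proves the claim. Apply (4.6) to $g(z+p)-y$ and $g'(z+p')-y$. With (4.7) and (4.8), we obtain

$$\begin{aligned}\|g(z+p)-g'(z+p')\|&\le\kappa\langle f,2z+x-2y\rangle\\&\le\kappa\|f\|\big(\|x-2\bar p\|+2\|z+\bar p-y\|\big)\le3\kappa^2\|f\|\varepsilon^2.\qquad\square\end{aligned}$$

**Proposition 4.6** *For each $m$, there are only finitely many $G$-orbits of flags of length $m$.*

*Proof* Let $\Sigma_m$ be the set of sums $\sigma=p_1+\dots+p_m$ of such flags. It is compact and $G$-invariant. By Moreau's theorem,

$$(\sigma-(m-i)f)_+=\Big(\sum_{j\le i}p_j-\sum_{j>i}(f-p_j)\Big)_+=\sum_{j\le i}p_j.$$

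Thus a flag is determined equivariantly by its sum. By compactness, it suffices to show that each orbit is relatively open in $\Sigma_m$. We use induction, starting with $\Sigma_0=\{0\}$.

Fix $\sigma\in\Sigma_m$, and let $\sigma'\in\Sigma_m$ have small distance $\delta$ from $G\sigma$. Moving $\sigma'$ within its orbit, we may assume that $\|\sigma'-\sigma\|=\delta$. Write $\sigma=z+p$ and $\sigma'=z'+p'$, where $p,p'$ are the last members of the two flags. Then $z=(\sigma-f)_+$ and $z'=(\sigma'-f)_+$ belong to $\Sigma_{m-1}$, and $\|z-z'\|\le\delta$. By induction, $z'\in Gz$ if $\delta$ is small enough.

The orbit map $G\to Gz$ has a smooth local section through the identity. Hence, for small $\delta$, there is $g\in G$ with $gz'=z$ and $\|g-\mathrm{id}\|\le L\delta$, where $L$ depends only on $z$. Now $g\sigma'=z+gp'$, and $z$ is orthogonal to $f-p$ and $f-gp'$. Furthermore,

$$\|gp'-p\|=\|g\sigma'-\sigma\|\le(1+L\|\sigma\|)\delta.$$

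Lemma 4.5 yields

$$\delta=\operatorname{dist}(g\sigma',G\sigma)\le3\kappa^2\|f\|(1+L\|\sigma\|)^2\delta^2.$$

For sufficiently small $\delta$, this forces $\delta=0$. □

**Corollary 4.7** *The identity component $H$ of $G$ acts polarly on $V$.*

*Proof* The flags in Proposition 4.3 have length at most $\dim V$. By Proposition 4.6, $V$ is therefore a finite union of sets $GS$, where $S$ is the linear span of a flag. One of these sets has positive measure. By Sard's theorem, the corresponding map $G\times S\to V$ has a regular point. By equivariance, $\mathfrak gx_0+S=V$ for some $x_0\in S$.

Lemma 4.4 (i) and skew-symmetry give $\mathfrak gx\perp S$ for all $x\in S$. Thus $S$ meets orbits orthogonally, and $S=(\mathfrak gx_0)^\perp$. Finally, a point maximizing $\langle\cdot,x_0\rangle$ on an $H$-orbit is orthogonal to $\mathfrak gx_0$. So $S$ meets every orbit. □

## 5 Classification of the cones

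Suppose that $K$ satisfies (T) or (L). We keep the vector $f$ of Section 4 and apply Theorems 2.2 and 2.3 to $H$, with the notation of Section 2. In particular, $f\in V_0\subset\mathfrak a$.

**Lemma 5.1** *The cone $C=K\cap\mathfrak a$ is generated by a basis $u_1,\dots,u_r$ of $\mathfrak a$ consisting of unit vectors with $\langle u_k,u_l\rangle\le0$ for $k\ne l$.*

*Proof* The cone $C$ is proper in $\mathfrak a$, since it contains $f$ in its interior. Theorem 2.3 gives $K=HC$ and $\Pi K=C$. Hence the dual of $C$ in $\mathfrak a$ is $K^*\cap\mathfrak a$. The Moreau decompositions of a vector of $\mathfrak a$ with respect to $C$ and $K$ therefore agree, and (4.3) holds for $C$.

If $x\in K$, then all $\lambda_i$ in (4.5) are nonnegative, and $x=\sum_i(\lambda_i-\lambda_{i+1})p_i$ with $\lambda_{m+1}=0$. So the components generate $K$. They form finitely many $H$-orbits, by Proposition 4.6 and the finiteness of $G/H$. Theorem 2.3 (ii) now shows that $C=\Pi K$ is polyhedral.

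Let $F$ be a face of $C$. Choose $y$ in its relative interior and $k\in K^*\cap\mathfrak a$ with $F=C\cap k^\perp$. Apply Proposition 4.1 to $C$ and $x=y-k$. We obtain $p_F\in F$ such that $f-p_F$ belongs to $K^*$ and is orthogonal to $F$. Thus $p_F$ is the orthogonal projection of $f$ onto $\operatorname{span}F$, and $(p_E,p_F)$ is a flag whenever $E\subset F$.

Suppose that unit vectors $u,w$ generate a two-dimensional face $F$, and let $E=\mathbb R_+u$. Then $p_E=\langle f,u\rangle u$. The vector $d=p_F-p_E$ is orthogonal to $u$. Applying $\Pi$ to Lemma 4.4 (ii) gives $d\in C$, and hence $d\in C\cap\operatorname{span}F=F$.

If $\langle u,w\rangle>0$, no nonzero vector of $F$ is orthogonal to $u$. Then $d=0$ and $p_F=\langle f,u\rangle u$. In the same way $p_F=\langle f,w\rangle w$, which is impossible because $f\in\operatorname{int}K^*$. Thus adjacent extreme rays have nonpositive inner product.

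Now let $u,w$ be any two distinct extreme unit vectors of $C$. The tangent cone of a polytope at a vertex is generated by its edges there. Applied to a base of $C$, this gives

$$w=su+\sum_jt_jw_j,\qquad s\in\mathbb R,\quad t_j\ge0,$$

where the $w_j$ are the extreme unit vectors adjacent to $u$. Extremality of $w$ forces $s\le0$. Hence $\langle u,w\rangle\le0$.

It remains to prove linear independence. Write a linear relation among the extreme unit vectors as an equality of two positive combinations with disjoint supports. Their common value $v$ satisfies $\langle v,v\rangle\le0$, so $v=0$. Taking the inner product with $f$ shows that both supports are empty. □

We can now prove the main result.

**Theorem 5.2** *For a proper cone $K$ in a finite-dimensional Euclidean space, the following are equivalent:*

(i) *$K$ satisfies Thompson's triangle inequality* (T).

(ii) *$K$ satisfies* (T₊).

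(iii) *$K$ has the least element property* (L).

(iv) *$K$ is the cone of squares of a Euclidean Jordan algebra structure on $V$, and the inner product has the form* (1.1).

*Proof* By Theorem 3.1, (iv) implies the other assertions, and (ii) implies (iii). Assume (i) or (iii).

The group $W$ preserves $C$, so it permutes the basis $u_1,\dots,u_r$ of Lemma 5.1. The fixed space of a permutation of a basis has dimension equal to its number of cycles. Thus every reflection in $W$ is a transposition. Since $W$ is generated by reflections, it is the product of the symmetric groups on the blocks $N_j$ of a partition of $\{1,\dots,r\}$.

Put $r_j=\#N_j$ and $e_j=\sum_{k\in N_j}u_k$. The $e_j$ form a basis of the fixed space of $W$ in $\mathfrak a$, which is $V_0$. The blocks with $r_j\ge2$ correspond to the irreducible factors of $W$. After renumbering, $W_j$ has type $A_{r_j-1}$ and

$$\mathfrak a_j=\operatorname{span}\{u_k-u_l:k,l\in N_j\}.$$

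For blocks with $r_j=1$, let $\mathfrak p_j=0$ and let $H_j$ be trivial. With $V_j=\mathbb Re_j\oplus\mathfrak p_j$, we have

$$V=\bigoplus_jV_j,\qquad K=H'C=\bigoplus_jK_j,\qquad K_j=H_j\operatorname{cone}\{u_k:k\in N_j\}\subset V_j.$$

These direct sums need not be orthogonal.

If $r_j=1$, make $V_j$ the one-dimensional algebra with identity $e_j$, and put $\alpha_j=\langle e_j,e_j\rangle$.

If $r_j\ge2$, let $J$ be the simple algebra given by Theorem 2.3 (iii), with identity $e$ and Jordan frame $\{c_k\}_{k\in N_j}$. The vectors $u_k-e_j/r_j$, $k\in N_j$, form a $W_j$-orbit in $\mathfrak a_j$ with exactly $r_j$ elements. A vector with $r_j$ coordinates has exactly $r_j$ rearrangements only if all but one of its coordinates are equal. After relabelling the frame, there is therefore a real $\rho\ne0$ with

$$u_k-e_j/r_j=\rho\,(c_k-e/r_j)\qquad(k\in N_j).$$

Consider the linear isomorphism

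$$J\to V_j,\qquad te+x\mapsto te_j+\rho x\quad(\operatorname{tr}x=0).$$

It sends $c_k$ to $u_k$, and sends the sets of elements with prescribed eigenvalues to $H_j$-orbits. Hence it sends the cone of squares onto $K_j$. We use it to transfer the Jordan product to $V_j$. On the trace zero part $\mathfrak p_j$, the given inner product is then $\alpha_j\operatorname{tr}(xy)$ for some $\alpha_j>0$.

Thus $K$ is the cone of squares of $\bigoplus_jV_j$, and $u_1,\dots,u_r$ is a Jordan frame. The spaces $V_0$ and $\mathfrak p_j$ are mutually orthogonal. Hence the symmetric bilinear form

$$\sum_j\alpha_j\operatorname{tr}(x_jy_j)-\langle x,y\rangle$$

vanishes whenever $x\in\mathfrak p$. It can therefore be written as $\sum_{i,j}\beta_{ij}\operatorname{tr}(x_i)\operatorname{tr}(y_j)$ with $\beta$ symmetric. If $k\in N_i$, $l\in N_j$ and $k\ne l$, then

$$\beta_{ij}=-\langle u_k,u_l\rangle\ge0.$$

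The only remaining coefficients are $\beta_{jj}$ with $r_j=1$, and these vanish by the choice of $\alpha_j$. This proves (iv). □

**Corollary 5.3** *A proper cone satisfying* (T) *is linearly isomorphic to a symmetric cone and contains its dual. A self-dual cone satisfies* (T) *if and only if it is symmetric.*

*Proof* The linear isomorphism is given by Theorem 5.2. With $B$ as in the proof of Theorem 3.1, we have $K^*=(\mathrm{id}-B)^{-1}K$. This is contained in $K$ because $(\mathrm{id}-B)^{-1}=\sum_{n\ge0}B^n$ and $BK\subset K$.

If $K$ is also self-dual, the vectors $u_k$ have nonnegative inner products. So $\beta=0$ in the preceding proof, the inner product is associative, and $K$ is symmetric. The converse is the case $\beta=0$ of Theorem 3.1. □

**Corollary 5.4** *Let $K$ be a proper cone and let $M$ be self-adjoint and positive definite. The following are equivalent:*

(i) *For every $c\in V$ and every $y\in K$ with $My+c\in K^*$, the solution $x$ of*

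$$x\in K,\qquad Mx+c\in K^*,\qquad\langle x,Mx+c\rangle=0$$

*satisfies $x\preceq gy$ for some linear map $g$ with $gK=K$ and $g^*Mg=M$.*

(ii) *$K$ is the cone of squares of a Euclidean Jordan algebra structure on $V$ for which $\langle Mx,y\rangle$ is given by the right side of* (1.1).

*Proof* For the inner product $\langle Mx,y\rangle$, the dual cone is $M^{-1}K^*$ and the solution is the projection of $-M^{-1}c$ onto $K$. Thus (i) is property (L) for this inner product, and Theorem 5.2 applies. □

**Remark 5.5** For the nonnegative orthant, Corollary 5.4 (ii) says that $M$ is a Stieltjes matrix. This agrees with the least element theory of $Z$-matrices [6, 17], in which $g$ can be taken to be the identity.

**Remark 5.6** The necessity proof remains valid if $G$ is replaced by any closed subgroup from which the isometries in (T) or (L) can be chosen. If this subgroup is finite, then $\mathfrak a=V$, and Lemma 5.1 shows that $K$ is generated by a basis with pairwise nonpositive inner products. The trivial subgroup gives the necessity part of the result of [13, 16] recalled in the Introduction.

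## 6 Concluding remarks

The two triangle inequalities considered here behave very differently outside Jordan algebras. The trace inequality holds on the cone over every regular polygon. Thompson's inequality fails on these cones for every inner product as soon as the polygon has four or more sides, because a polyhedral cone of squares is simplicial. For the trace inequality we have given a criterion and a spectral resolution, but no classification.

Our proof of the converse uses finite dimensionality and, through Dadok's theorem, the classification of polar representations. It would be interesting to construct the Jordan product directly from the flags of Section 4. Such a construction might also decide whether an analogue of Theorem 5.2 holds for cones in Hilbert space.
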